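\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Locating a service facility and a rapid transit line\\ in quadratic time for comparable demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the joint placement of a facility and a highway of prescribed length and free orientation, so that the total weighted $L_1$ travel time of $n$ clients is minimum. D\'{\i}az-B\'a\~nez, Korman, P\'erez-Lantero and Ventura solved this problem in $O(n^3)$ time. We solve it exactly in $O(n^2)$ time whenever the average weight is within a constant factor of the smallest weight, and in particular for unweighted clients. For arbitrary weights and any fixed speed, we compute a $(1+\eps)$-approximation in $O((n+\eps^{-2})\log n)$ time. We also prove that, for any fixed speed at least $2$, a truly subquadratic exact algorithm for unweighted clients would give one for finding a four-term arithmetic progression of minimum weight.
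\end{abstract}

\textit{Keywords:} Geometric optimization; Facility location; Time distance; Monge matrices.

\section{Introduction}

A planner has to serve a set of clients in a city where people walk at unit speed and distances are measured in the $L_1$ metric. The planner may build one facility and one straight highway of given length. The highway can be entered and left only at its ends, and each client takes it if this shortens the trip to the facility. The goal is to place both objects so that the sum of the travel times, weighted by the demands of the clients, is as small as possible. This model is due to Espejo and Rodr\'{\i}guez-Ch\'{\i}a~\cite{ER}.

Several neighbouring models have been studied. D\'{\i}az-B\'a\~nez et al.\ considered highways of variable length~\cite{median}, highways that can be entered anywhere~\cite{freeway}, and the minimization of the largest travel time~\cite{center}. Chen and Nie~\cite{CN} recently determined the best position of a fast link for uniformly distributed trips in a square.

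We use the following notation. The set $S$ consists of $n$ clients, and client $p$ has weight $w_p>0$ and coordinates $x(p)$, $y(p)$. We put $\sigma(p)=x(p)+y(p)$, and omit the argument $p$ inside sums and conditions. The weight of a set $P$ is $w(P)$, the weight of the clients that satisfy a condition is $w[\,\cdot\,]$, and $W=w(S)$. The highway has Euclidean length $\ell>0$ and speed $v\ge1$, so a ride takes time $c=\ell/v$. The facility $f$ can always be placed at one end of the highway~\cite{ER,DKPV}, and we call the other end $t$.

\begin{quote}
{\bf The Facility and Highway Location problem (FHL-problem)}: Find points $f$ and $t$ with $\|t-f\|_2=\ell$ that minimize the cost
$$\Phi(f,t)=\sum_{p\in S}w_p\min\{\|p-f\|_1,\ \|p-t\|_1+c\}.$$
\end{quote}

An $O(n^3\log n)$-time algorithm was proposed in~\cite{ER}. D\'{\i}az-B\'a\~nez, Korman, P\'erez-Lantero and Ventura~\cite{DKPV} showed that it can miss the optimum, and gave a correct algorithm that takes $O(n^3)$ time; see also~\cite{ER2}. They move the highway along $O(n^2)$ curves, determined by the grid of axis-parallel lines through the clients, and spend linear time on each curve. We know of no better published bound, even for unweighted clients.

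Our main result (Theorem~\ref{thm:main}) is a deterministic exact algorithm that takes $O(\mu^2)$ time, where $\mu=W/\min_p w_p$. This is $O(n^2)$ when the ratio of the average weight to the smallest weight is bounded, and $o(n^3)$ as long as that ratio is $o(\sqrt n)$. For larger ratios we do not improve the exact bound. The idea is that an optimal highway is in equilibrium under two translations and a rotation. This gives three equations between the weights of certain groups of clients. When the weights are comparable, the equations determine three ranks up to additive constants, so these ranks can be looked up instead of searched for.

We add two complementary results. For arbitrary weights and fixed speed, a $(1+\eps)$-approximation takes $O((n+\eps^{-2})\log n)$ time (Theorem~\ref{thm:approx}). For fixed $v\ge2$, the unweighted problem is at least as hard as finding a four-term arithmetic progression of minimum weight (Theorem~\ref{thm:hard}).

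As in~\cite{DKPV}, we compute with real numbers and charge constant time for an algebraic problem of constant size. Array indices are integers of logarithmic length with the usual arithmetic.

\paragraph{Paper Organization} Section~\ref{sec:prop} proves the equilibrium equations and some monotonicity properties. Section~\ref{sec:alg} contains the exact algorithm, Section~\ref{sec:approx} the approximation, and Section~\ref{sec:hard} the reduction. Open questions are collected in Section~\ref{sec:concl}.

\section{Properties of an optimal solution}\label{sec:prop}

Write $f=(x_1,y_1)$, $t=(x_2,y_2)$ and $t-f=(a,b)=\ell(\cos\theta,\sin\theta)$. Our algorithms are run once for each of the eight symmetries of the square, so we may assume $\theta\in[0,\frac\pi4]$. Define
\begin{gather*}
\kappa=\tan\theta,\qquad d=\tfrac12(a-b+c)>0,\qquad e=\tfrac12(a+b-c)\ge0,\\
u=x_1+d=x_2-e,\qquad r=u+b,\qquad q=y_2-e,\qquad s=u+y_2=r+y_1=x_2+q.
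\end{gather*}
As $\theta$ grows, $a$ and $d$ strictly decrease and $e$ strictly increases.

As in~\cite{ER,DKPV}, let $\phi\in[0,\frac\pi4)$ satisfy $\cos\phi-\sin\phi=1/v$. In the \emph{strip case} $\theta\le\phi$ we have $r\le x_2$. In the \emph{corner case} $\theta\ge\phi$ we have $r\ge x_2$ and $q\ge y_1$. Define the set of \emph{riders} by
$$T=\begin{cases}
\{p\in S: u<x\le r,\ \sigma>s\}\cup\{p\in S: x>r\}&\text{in the strip case,}\\
\{p\in S: u<x\le x_2,\ \sigma>s\}\cup\{p\in S: x>x_2,\ y>q\}&\text{in the corner case.}
\end{cases}$$
For $\theta=\phi$ either definition may be used. The first lemma restates the description of the captation region from~\cite{ER} in the form that we need.

\begin{lemma}\label{lem:riders}
\begin{itemize}
\item[$(a)$] The gain $g(p)=\|p-f\|_1-\|p-t\|_1-c$ is nonnegative on $T$ and nonpositive on $S\setminus T$.
\item[$(b)$] No client with $x\le x_1$ is a rider. A client with $y>y_2$ is a rider if and only if $x>u$. A client with $y\le y_1$ is a rider if and only if we are in the strip case and $x>r$.
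\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar x$ be the point of $[x_1,x_2]$ nearest to $x$, and $\bar y$ the point of $[y_1,y_2]$ nearest to $y$. Then $g=2(\bar x+\bar y-s)$. If $x\le u$, then $\bar x+\bar y\le u+y_2=s$. If $u<x\le\min\{r,x_2\}$, then $\bar x=x$ and $s-x\in[y_1,y_2]$, so $g\ge0$ when $y>s-x$ and $g\le0$ otherwise. In the strip case, $x>r$ gives $\bar x+\bar y\ge r+y_1=s$. In the corner case, $x>x_2$ gives $g=2(\bar y-q)$ with $q\in[y_1,y_2]$. This proves $(a)$.

For $(b)$, recall that $x_1<u$. If $x>u$ and $y>y_2$, then $\sigma>s$ and $y>q$. If $y\le y_1$, then $\sigma\le s$ whenever $x\le r$, and $y\le q$ in the corner case.
\end{proof}

From here until Theorem~\ref{thm:main}, where it is removed, we make the following assumption.
\begin{quote}
(A) All weights lie in $[1,2]$, and no two clients have the same value of $x$, $y$, $x+y$ or $x-y$.
\end{quote}
Let $\xi_1<\dots<\xi_n$, $\eta_1<\dots<\eta_n$ and $\sigma_1<\dots<\sigma_n$ be the sorted values of $x$, $y$ and $\sigma$. Put $\rk_x(z)=|\{i:\xi_i\le z\}|$, and define $\rk_y$ and $\rk_\sigma$ likewise. We write $X\approx Y$ if $|X-Y|$ is bounded by an absolute constant.

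An optimal solution is \emph{canonical} if none of its horizontal translates to the left is optimal. One exists because $\Phi$ is continuous and tends to infinity as the highway moves away. Given a solution, put $M=w(T)$ and
\begin{align*}
\alpha&=w[p\notin T,\ x\le x_1],&\gamma&=w[p\in T,\ x>x_2],\\
\beta&=w[p\notin T,\ y\le y_1],&\delta&=w[p\in T,\ y>y_2].
\end{align*}
The first assertion of the next lemma is the translation argument of~\cite{DKPV}.

\begin{lemma}\label{lem:balance}
In a canonical solution, $x_1$ or $x_2$ is the abscissa of a client. Moreover,
\begin{align}
\alpha+M-\gamma&\approx W/2,\label{eq:h}\\
\beta+M-\delta&\approx W/2,\label{eq:v}\\
M-2\delta&\approx\kappa(M-2\gamma).\label{eq:r}
\end{align}
\end{lemma}

\begin{proof}
Suppose that neither $x_1$ nor $x_2$ is an abscissa. For small horizontal shifts, every travel time is then a minimum of two affine functions of the shift. So $\Phi$ is concave around a minimum, hence locally constant, and the solution is not canonical.

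Now keep $T$ fixed and consider
$$\Phi_T(f',t')=\sum_{p\notin T}w_p\|p-f'\|_1+\sum_{p\in T}w_p(\|p-t'\|_1+c).$$
We have $\Phi_T\ge\Phi$, with equality at $(f,t)$. Thus $(f,t)$ minimizes $\Phi_T$ over the highways of length $\ell$ of all orientations. The function $\Phi_T$ is a sum of piecewise linear functions of the four single coordinates. Their right derivatives at $x_1,y_1,x_2,y_2$ form the vector
$$\nabla=(2\alpha-W+M,\ \ 2\beta-W+M,\ \ M-2\gamma,\ \ M-2\delta).$$
By (A), each left derivative differs from the right one by at most $4$. The two translations and the rotation about $f$ have tangent vectors $(1,0,1,0)$, $(0,1,0,1)$ and $(0,0,-\kappa,1)$, and each motion is feasible in both directions. Hence the scalar product of $\nabla$ with each of these vectors lies in $[-8,8]$. This gives the three relations.
\end{proof}

The rest of this section concerns the corner case, $\theta\in[\phi,\frac\pi4]$. We describe a highway by $(u,y_2,\theta)$. For $0\le k\le n$, let $S_k$ consist of the $n-k$ clients with largest $\sigma$, and put
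\begin{align*}
H_k(u,\theta)&=\sum_{p\in S}w_p|x-x_1|+\sum_{p\in S_k}w_p(|x-x_2|-|x-u|),\\
V_k(y_2,\theta)&=\sum_{p\in S}w_p|y-y_1|+\sum_{p\in S_k}w_p(|y-y_2|-|y-q|).
\end{align*}
The right derivative of $H_k$ with respect to $u$ is
\begin{equation}\label{eq:D}
D_k(u,\theta)=2w[x\le x_1]+2w[p\in S_k,\ u<x\le x_2]-W.
\end{equation}
Let $U(k,\theta)$ be the smallest minimizer of $H_k(\cdot,\theta)$, and $u^*(y_2,\theta)$ the smallest minimizer of $\Phi(\cdot,y_2,\theta)$.

\begin{lemma}\label{lem:mono}
\begin{itemize}
\item[$(a)$] $\Phi=\min_k(H_k+V_k)$, and $k=\rk_\sigma(s)$ attains the minimum.
\item[$(b)$] Both $U$ and $u^*$ are nondecreasing in their first argument and nonincreasing in $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $H_k+V_k=\sum_{S}w_p\|p-f\|_1-\sum_{S_k}w_p\hat g(p)$, where
$$\hat g(p)=\|p-(u,q)\|_1-\|p-t\|_1=2(\hat x+\hat y-s),$$
and $\hat x$, $\hat y$ are the points of $[u,x_2]$, $[q,y_2]$ nearest to $x$, $y$. The point of $[q,y_2]$ nearest to $s-x$ is $s-\hat x$. Therefore $\hat g\ge0$ if $\sigma>s$, and $\hat g\le0$ otherwise, so $k=\rk_\sigma(s)$ attains the minimum. For this $k$ we have $T\subseteq S_k$, and $\hat g=g$ on $T$. A client of $S_k\setminus T$ has either $x\le u$ and $y>y_2$, or $x>x_2$ and $y\le q$. In both situations $\hat g=0$. Now $(a)$ follows from Lemma~\ref{lem:riders}.

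For $(b)$ we use the usual comparison of minimizers~\cite{Topkis}: if $F-G$ is nondecreasing, then the smallest minimizer of $F$ is at most that of $G$. For fixed $u$, both $x_1=u-d$ and $x_2=u+e$ increase with $\theta$. By~\eqref{eq:D}, $D_k(u,\theta)$ is thus nondecreasing in $\theta$ and nonincreasing in $k$. This proves the claim for $U$. By $(a)$, the right derivative of $\Phi$ with respect to $u$ is $D_{\rk_\sigma(u+y_2)}(u,\theta)$, and the claim for $u^*$ follows.
\end{proof}

We next recover the rank of $x_2$ from $u$ and $k$, without knowing $\theta$. If $z-u=e(\theta)$ for some $\theta\in[\phi,\frac\pi4]$, put $D_k[u,z]=D_k(u,\theta)$. Put $D_k[u,z]=-\infty$ if $z-u<e(\phi)$, and $D_k[u,z]=+\infty$ if $z-u>e(\frac\pi4)$. Define
$$\rho_k(u)=|\{i: D_k[u,\xi_i]<0\}|.$$

\begin{lemma}\label{lem:rho}
\begin{itemize}
\item[$(a)$] $D_k[u,z]$ is nondecreasing in $z$, and $\rho_k(u)$ is nondecreasing in $u$ and in $k$.
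\item[$(b)$] For a canonical solution in the corner case and $k=\rk_\sigma(s)$, we have $u=u^*(y_2,\theta)=U(k,\theta)$ and $\rho_k(u)=|\{i:\xi_i<x_2\}|$.
\end{itemize}
\end{lemma}

\begin{proof}
Increasing $z$ with $u$ fixed increases $\theta$, so it does not decrease $D_k[u,z]$. Increasing $u$ with $z=x_2$ fixed decreases $\theta$, and hence also $x_1=z-a$. By~\eqref{eq:D}, it does not increase $D_k[u,z]$. Neither does increasing $k$. This proves $(a)$.

The equality $u=u^*(y_2,\theta)$ holds by definition. If $H_k(u',\theta)\le H_k(u,\theta)$, then Lemma~\ref{lem:mono}$(a)$ shows that equality holds and that $(u',y_2,\theta)$ is optimal, so $u'\ge u$. Thus $u=U(k,\theta)$. Consequently $D_k[u,x_2]\ge0$, and $D_k[u-h,x_2-h]<0$ for all small $h>0$. If $\xi_i\ge x_2$, then $D_k[u,\xi_i]\ge0$. If $\xi_i<x_2$, then $D_k[u,\xi_i]\le D_k[u-h,x_2-h]<0$ for small $h$.
\end{proof}

\section{The algorithm}\label{sec:alg}

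A \emph{candidate} consists of a closed interval for each of $x_1,y_1,x_2,y_2$, together with an affine function $\Psi$ that satisfies $\Psi\ge\Phi$ on the resulting box. It is \emph{tight} if the box contains an optimal solution at which $\Psi=\Phi$. Minimizing $\Psi$ over the box, subject to $\|t-f\|_2=\ell$, is a problem of constant size. If a list of candidates contains a tight one, the minimizer with the smallest value of $\Psi$ is therefore an optimal solution.

The \emph{Strip-FHL-problem} asks for a list that contains a tight candidate provided that some canonical solution is in the strip case. The \emph{Corner-FHL-problem} is defined in the same way. We solve them in the next two subsections.

All candidates come from one formula. Let $z_+=\max\{z,0\}$. For sets of clients $T'$, $P\supseteq S\setminus T'$ and $P'\supseteq T'$, put
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi={}&\sum_{p\notin T'}w_p(\sigma-x_1-y_1)+2\sum_{p\in S}w_p(x_1-x)_++2\sum_{p\in P}w_p(y_1-y)_+\\
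&+\sum_{p\in T'}w_p(c+x_2+y_2-\sigma)+2\sum_{p\in T'}w_p(x-x_2)_++2\sum_{p\in P'}w_p(y-y_2)_+.
\end{aligned}
\end{equation}
Since $|z|=z+2(-z)_+$, we always have $\Psi\ge\Phi_{T'}\ge\Phi$. By Lemma~\ref{lem:riders}, equality holds at a given solution if
\begin{equation}\label{eq:sets}
T'=T,\qquad P'=\{p:x>u\},\qquad
P=\begin{cases}\{p:x\le r\}&\text{in the strip case,}\\ S&\text{in the corner case.}\end{cases}
\end{equation}
The $y$-coordinates of a set of clients cut the real line into closed intervals, which we call its \emph{$y$-gaps}. We define $x$-gaps likewise. The function~\eqref{eq:psi} is affine when $x_1$ and $x_2$ are confined to $x$-gaps of $S$, $y_1$ to a $y$-gap of $P$, and $y_2$ to a $y$-gap of $P'$ or of $S$.

\begin{lemma}\label{lem:tables}
After $O(n^2)$ preprocessing time, the following queries take constant time.
\begin{itemize}
\item[$(a)$] Sum $w_p$, $w_px$ or $w_py$ over the clients whose ranks in two of the orders $x,y,\sigma$ lie in given intervals.
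\item[$(b)$] Given a prefix or suffix $Q$ of the $x$-order and a number $m$, list the $y$-gaps of $Q$ for which the weight of $Q$ below the gap is $\approx m$. The same holds for the weight above the gap, and for the $x$-gaps of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(a)$, tabulate two-dimensional prefix sums. For $(b)$, store every $Q$ in sorted order with its prefix weights. For every integer between $0$ and $w(Q)\le2n$, store a pointer to the first gap with at least that weight below it. All weights are at least $1$, so the answer consists of $O(1)$ gaps around one pointer.
\end{proof}

No rounding of real numbers is needed to follow these pointers. Adjacent weights in the tables differ by at most $2$, so their integer parts can be tabulated too. In every query below, $m$ is obtained up to an additive constant by integer arithmetic on such entries and on an integer close to $n\kappa$.

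\subsection{Solving the Strip-FHL-problem}

\begin{theorem}\label{thm:strip}
Under assumption (A), the Strip-FHL-problem can be solved in $O(n^2)$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:balance}, it suffices to treat each of the $2n$ constraints $x_1=\xi_i$ and $x_2=\xi_i$ in $O(n)$ time. Fix one of them, and let $\theta$ decrease from $\phi$ to $0$. Each of $x_1,x_2,u,r$ is an affine function of one of $a$, $a+b$ and $a-b$, and hence is monotone. In particular, $u$ increases and $r$ decreases. The tuple
$$\bigl(\rk_x(x_1),\ \rk_x(x_2),\ \rk_x(u),\ \rk_x(r),\ \lfloor n\kappa\rfloor\bigr)$$
therefore changes $O(n)$ times, each time by at most one in each entry. We obtain its values in order, in $O(n)$ time, by merging five sorted lists of angles.

For each tuple we produce $O(1)$ candidates, one of which is tight if the tuple belongs to a canonical solution. The tuple determines the sets $P$ and $P'$ of~\eqref{eq:sets}, and the weights $\alpha=w[x\le x_1]$ and $\gamma=w[x>x_2]$. Keep the clients with $u<x\le r$ in a doubly linked list sorted by $\sigma$. The riders among them form a suffix of this list. By~\eqref{eq:h}, the weight of this suffix is
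$$\approx\ m:=W/2-\alpha+\gamma-w[x>r].$$
We maintain the longest suffix of weight at most $m$ (the empty one if $m<0$), together with its sums of $w_p$ and $w_p\sigma$. The list is built in $O(n)$ time and afterwards undergoes only deletions. From one tuple to the next, at most two clients are deleted and $m$ changes by $O(1)$. By (A), the suffix is updated in constant time.

The true suffix starts within $O(1)$ positions of the maintained one. This leaves $O(1)$ choices for $T$, and for each of them we know $M$ and $\sum_Tw_p\sigma$. We know $\kappa$ up to $1/n$, and $W\le2n$. Thus~\eqref{eq:r} gives $\delta$, and then~\eqref{eq:v} gives $\beta$, both up to additive constants. By Lemma~\ref{lem:riders}$(b)$,
$$\beta=w[p\in P,\ y\le y_1],\qquad \delta=w[p\in P',\ y>y_2].$$
Lemma~\ref{lem:tables}$(b)$ now leaves $O(1)$ gaps for $y_1$ and for $y_2$. The gaps of $x_1$ and $x_2$ are part of the tuple. For each combination, the coefficients of~\eqref{eq:psi} are read from the maintained sums and the tables.
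\end{proof}

\subsection{Solving the Corner-FHL-problem}

Let $\theta_0=\phi$, and let $\theta_1<\dots<\theta_\nu=\frac\pi4$ be the angles in $(\phi,\frac\pi4]$ whose tangent is a multiple of $1/n$. Note that $\nu\le n$. The \emph{signature} of a solution consists of the quadruple
$$\bigl(\rk_x(u),\ \rho_k(u),\ k,\ j\bigr),\qquad\text{where } k=\rk_\sigma(s),\quad j=\rk_y(y_2),$$
and the least index $m$ with $\theta\in[\theta_m,\theta_{m+1}]$. We first list $O(n^2)$ possible signatures, and then turn each into $O(1)$ candidates.

A matrix is \emph{Monge} if each row minus the previous row is a nonincreasing sequence. Aggarwal et al.~\cite{SMAWK} find the leftmost minimum of every row of an $n_1\times n_2$ Monge matrix with $O(n_1+n_2)$ operations and evaluations of entries.

\begin{lemma}\label{lem:smawk}
All values $U(k,\theta_m)$ and $u^*(\eta_j,\theta_m)$ can be computed in $O(n^2)$ time.
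\end{lemma}

\begin{proof}
We spend $O(n)$ time on each $\theta=\theta_m$. At $U(k,\theta)$ the derivative~\eqref{eq:D} jumps upwards, so $U(k,\theta)$ is one of the $2n$ numbers $\xi_i+d$ and $\xi_i-e$. By merging, we sort these numbers and find the ranks of the corresponding $x_1$, $u$ and $x_2$. Each value of $H_k$ at such a number then takes constant time by Lemma~\ref{lem:tables}. Since $H_k-H_{k-1}$ is nonincreasing in $u$, these values form a Monge matrix with rows indexed by $k$. Its row minima give all $U(k,\theta)$ and all $h_k=\min_uH_k(u,\theta)$.

Next consider the matrix with entry $h_k+V_k(\eta_j,\theta)$ in row $j$ and column $k$. After another merge, its entries take constant time. It is Monge, because $V_k-V_{k-1}=w_p(|y-y_2+e|-|y-y_2|)$ for one client $p$, and this is nonincreasing in $y_2$. If $k_j$ is the leftmost minimum of row $j$, then $u^*(\eta_j,\theta)=U(k_j,\theta)$ by Lemma~\ref{lem:mono}.
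\end{proof}

\begin{lemma}\label{lem:sign}
In $O(n^2)$ time we can compute a list that contains the signature of every canonical solution in the corner case.
\end{lemma}

\begin{proof}
For $1\le j,k\le n$ and real $z$, define
\begin{align*}
A_j(z)&=\bigl(\rk_x(z),\ \rho_{k'}(z),\ k',\ j\bigr),\qquad\text{where }k'=\rk_\sigma(z+\eta_j),\\
B_k(z)&=\bigl(\rk_x(z),\ \rho_k(z),\ k,\ \rk_y(\sigma_k-z)\bigr).
\end{align*}
By Lemma~\ref{lem:rho}$(a)$, every coordinate of these maps is monotone in $z$.

Take a canonical solution, with indices $j,k,m$ as in its signature. We have $j\ge1$, since otherwise a small upward translation would help every client. Put $\sigma_0=-\infty$. If $u+\eta_j\ge\sigma_k$, then $\sigma_k\le u+\eta_j\le s$, so the quadruple of the solution is $A_j(u)$. Otherwise $k\ge1$ and $\eta_j<\sigma_k-u\le y_2$, so it is $B_k(u)$. By Lemmas~\ref{lem:mono}$(b)$ and~\ref{lem:rho}$(b)$, the number $u$ lies in both intervals
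$$I_{j,m}=[u^*(\eta_j,\theta_{m+1}),\ u^*(\eta_{j+1},\theta_m)],\qquad
J_{k,m}=[U(k,\theta_{m+1}),\ U(k,\theta_m)],$$
where $u^*(\eta_{n+1},\cdot)=+\infty$. It thus suffices to report, with each index $m$, all values of $A_j$ on $I_{j,m}$ and all values of $B_k$ on $J_{k,m}$.

For each of the $2n$ maps we build a \emph{chain}. This is a list of distinct quadruples, monotone in every coordinate, that contains all values of the map. As sample points we take $\pm\infty$, the at most $2n$ points where a coordinate other than $\rho$ jumps, and the ends of the intervals that belong to the map. These ends are monotone in $m$, so the samples can be sorted and ranked by merging.

We compute $\rho$ at all samples with a single advancing pointer. This needs $O(n)$ tests of the form $D_{k}[z,\xi_i]<0$, and each takes constant time. Indeed, if the value is finite, we compute $x_1$ from $z$ and $\xi_i$, and look up $\lambda=w[p\in S_k,\ z<x\le\xi_i]$. The test fails if $\lambda\ge W/2$. Otherwise it succeeds exactly when $x_1$ is less than the first abscissa at which the prefix weight reaches $W/2-\lambda$, and Lemma~\ref{lem:tables}$(b)$ finds that abscissa.

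Between consecutive samples only $\rho$ varies. For each such open interval we insert the quadruples with all values of $\rho$ from its value at the left sample to its value at the right one. Then we remove repetitions. The chain has length $O(n)$ and takes $O(n)$ time to build. For every interval, we report the part of the chain between the quadruples of its two ends.

It remains to count the output. For fixed $k$, the parts reported for consecutive intervals $J_{k,m}$ share only an end element, so their total size is $O(n)$. For the intervals $I_{j,m}$ we use a telescoping sum in the manner of Knuth~\cite{Knuth}. Let $|A_j(z)|\in[0,3n]$ be the sum of the first three coordinates, which is nondecreasing in both $z$ and $j$. Put
$$\pi(j,m)=|A_j(u^*(\eta_j,\theta_m))|,\qquad \pi(n+1,m)=3n.$$
The sum of the first three coordinates strictly increases along the chain of $A_j$. Hence the part reported for $I_{j,m}$ has at most $\pi(j+1,m)-\pi(j,m+1)+1$ elements. When we add these bounds over $1\le j\le n$ and $0\le m<\nu$, all values of $\pi$ cancel except for $O(n)$ boundary terms. The total is $O(n^2)$.
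\end{proof}

\begin{theorem}\label{thm:corner}
Under assumption (A), the Corner-FHL-problem can be solved in $O(n^2)$ time.
\end{theorem}

\begin{proof}
For each entry $(i,\rho,k,j,m)$ of the list of Lemma~\ref{lem:sign} we produce $O(1)$ candidates, one of which is tight if the entry is the signature of a canonical solution. By Lemma~\ref{lem:rho}$(b)$, $\rk_x(x_2)$ is then $\rho$ or $\rho+1$. We try both values, discarding any that is smaller than $i$. We now know the gaps of $S$ that contain $x_2$ and $y_2$, the sets $P$ and $P'$ of~\eqref{eq:sets}, and the weights
$$\lambda=w[u<x\le x_2,\ \sigma>s],\qquad \delta=w[x>u,\ y>y_2].$$
The index $m$ gives $\kappa$ up to $1/n$. Since $M=\lambda+\gamma$, relations \eqref{eq:h}--\eqref{eq:r} yield
$$M\approx\frac{2(\delta+\kappa\lambda)}{1+\kappa},\qquad \gamma=M-\lambda,\qquad \alpha\approx\frac W2-\lambda,\qquad \beta\approx\frac W2-M+\delta.$$
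The riders with $x\le x_2$ are known. The other riders are the clients above some $y$-gap of $\{p:x>x_2\}$, and they have weight $\gamma$. So Lemma~\ref{lem:tables}$(b)$ leaves $O(1)$ choices for $T$, all contained in $P'$. As $\alpha=w[x\le x_1]$ and $\beta=w[y\le y_1]$, it also leaves $O(1)$ gaps for $x_1$ and for $y_1$. For each combination, Lemma~\ref{lem:tables}$(a)$ supplies the coefficients of~\eqref{eq:psi}.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\ell>0$ and $v\ge1$, the FHL-problem can be solved exactly in $O(\mu^2)$ time and space, where $\mu=W/\min_pw_p$. In particular, it can be solved in $O(n^2)$ time if the average weight is within a constant factor of the smallest weight. No general position is required.
\end{theorem}

\begin{proof}
Scale the smallest weight to $1$, and replace each client $p$ by $\lfloor w_p\rfloor$ copies of weight $w_p/\lfloor w_p\rfloor\in[1,2]$. The splitting does not change $\Phi$ and leaves at most $\mu$ clients. Translate the $i$th of them by $(i\epsilon,2i\epsilon)$. For all small $\epsilon>0$ assumption (A) holds, and Theorems~\ref{thm:strip} and~\ref{thm:corner} give an optimal solution in $O(\mu^2)$ time.

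We keep $\epsilon$ symbolic, as in~\cite{EM}. The tabulated and maintained sums are affine in $\epsilon$. Every other real number in the algorithm arises from these and from the input by $O(1)$ algebraic operations. So each comparison can be decided for all small $\epsilon$ in constant time. The output is a bounded algebraic function of $\epsilon$ of constant complexity. By continuity, its limit as $\epsilon\to0$ is optimal for the original instance.
\end{proof}

\section{Approximation for arbitrary weights}\label{sec:approx}

\begin{theorem}\label{thm:approx}
For arbitrary positive weights and $0<\eps\le1$, a solution of cost at most $1+\eps$ times the optimum can be found in $O\bigl((n+(v/\eps)^2\log(2v))\log n\bigr)$ time.
\end{theorem}

\begin{proof}
Let $(f,t)$ be optimal, with cost $\OPT$ and riders $T$. Let $o$ be a coordinatewise weighted median of $S$, and put $\Phi_0=\sum_pw_p\|p-o\|_1$. We may assume $\Phi_0>0$. Every client satisfies $\|p-f\|_1\le\|p-t\|_1+\sqrt2\,\ell\le\sqrt2\,v(\|p-t\|_1+c)$. Therefore
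$$\OPT\le\Phi_0\le\sum_pw_p\|p-f\|_1\le\sqrt2\,v\,\OPT,\qquad W\|f-o\|_1\le2\sqrt2\,v\,\OPT.$$
By trying $O(\log(2v))$ values $\Phi_0/2^i$, we may assume that we know $Z$ with $Z\le\OPT\le2Z$.

Rotate $t$ about $f$ so as to round $\theta$ down to a multiple of $\eps/(3v)$. This moves $t$ by at most $\sqrt2\,c\eps/3$ in the $L_1$ metric. Since $\OPT\ge c\,w(T)$, the cost rises by at most $\eps\OPT/2$. Then translate the highway so that $f$ moves to the nearest point of the square grid with origin $o$ and spacing $\eps Z/(2W)$. This adds at most $\eps\OPT/2$ again. It thus suffices to search $O(v/\eps)$ angles and, for each of them, a grid with $O(v/\eps)$ rows and columns.

For a fixed angle, $\Phi=\sum_pw_p\|p-f\|_1-\sum_pw_p\,g(p)_+$. The first sum is a function of $x_1$ plus a function of $y_1$. Each gain $g(p)$ is a nonincreasing function of $x_1$ plus a nonincreasing function of $y_1$. As $z_+$ is convex, the values of $\Phi$ on the grid form a Monge matrix, and $O(v/\eps)$ evaluations find its minimum~\cite{SMAWK}.

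Formulas~\eqref{eq:psi} and~\eqref{eq:sets} do not depend on (A). They express one value of $\Phi$ through $O(1)$ orthogonal range sums in the coordinates $(x,y)$ or $(x,\sigma)$. A layered range tree~\cite{BCKO} that stores prefix sums answers these in $O(\log n)$ time, after $O(n\log n)$ preprocessing time.
\end{proof}

\section{A reduction from weighted arithmetic progressions}\label{sec:hard}

Let $I=\{-N,\dots,N\}$, and let $X_0,\dots,X_3$ be arrays indexed by $I$ with entries in $\{0,\dots,K\}$, where $K\ge1$. The \emph{minimum-weight four-term progression problem} asks for
$$X^*=\min\{X_0[i]+X_1[i+j]+X_2[i+2j]+X_3[i+3j]\ :\ j\in\mathbb Z,\ \ i,\,i+3j\in I\}.$$

\begin{theorem}\label{thm:hard}
Fix $v\ge2$. In $O(N)$ time one can construct an instance of the FHL-problem with speed $v$ and $O(N)$ clients of unit weight, such that $X^*$ can be recovered from its optimal cost in $O(N)$ time. The coordinates and the length are integers bounded by a polynomial in $N$ and $K$.
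\end{theorem}

\begin{proof}
Constants in this proof may depend on $v$, and clients may coincide. Let $B$ be a multiple of $3$ such that $B/N$ is a large constant. Then choose $L$ such that $L/(KN^3)$ is a large constant. Put $\tau=1/(1000K)$, $o=(0,0)$, $o'=(3L,L)$ and $\ell=\sqrt{10}\,L$, so that $c<1.6L$. For the highway $(o,o')$, the values of $u$ and $r$ are $u_0=L+c/2$ and $r_0=2L+c/2$. There are four groups of clients.
\begin{itemize}
\item $G_0$ has twelve clients at $(u_0+h,2L)$, and $G_3$ has twelve clients at $(r_0+h,-L)$, for every $h\in\mathbb Z+\frac12$ with $|h|<N$.
\item $G_2$ has six clients at $(h-N,0)$ for every $h\in\frac12\mathbb Z$ with $|h|\le2B$.
\item $G_1$ has $24B+6$ clients. Their horizontal offsets from $o'$ are six copies of $h+N$ for every $h\in\frac12\mathbb Z$ with $|h|\le B$. Their vertical offsets, in any order, are sixteen copies of every multiple of $3$ in $[-B,B]$, with the remaining ones split equally between $-B$ and $B$.
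\end{itemize}
Measure horizontal offsets in $G_0,G_1,G_2,G_3$ from $u_0,3L,0,r_0$, respectively. For each $k\in\{0,1,2,3\}$ and $-N\le i<N$, take one client of $G_k$ with offset $i+\frac12$. Move it by the signed amount $\tau(X_k[i+1]-X_k[i])/2$, to the right if $k\in\{0,3\}$ and to the left otherwise.

\emph{Localization.} Let $(f,t)$ be optimal, let $R=\|f-o\|_1+\|t-o'\|_1$, and let $\omega$ and $\omega'$ be the travel times from $o$ and $o'$. Travel time is $1$-Lipschitz in the starting point, so $\Phi(f,t)\le\Phi(o,o')$ gives
$$|G_2|\,\omega+|G_1|\,\omega'\le|G_1|\,c+O(NL+B^2)\le1.1\,|G_1|\,c.$$
As $|G_2|\ge1.8|G_1|$, we have $\omega<c$, so the trip from $o$ is a walk. If the trip from $o'$ were also a walk, the left side would be at least $4L|G_1|$, which is too large. Hence the left side is at least $|G_1|(c+R)$. Compared with $(o,o')$, each of the $48N$ clients in $G_0\cup G_3$ saves at most $R$. It follows that $(|G_1|-48N)R=O(B^2)$, that is, $R=O(B)$.

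\emph{Linearization.} For any pair $(f,t)$, of any length, put $b=y_2-y_1$, $u=\frac12(x_1+x_2-b+c)$, $r=u+b$, and
$$z_0=u-u_0,\quad z_1=x_2-3L,\quad z_2=x_1,\quad z_3=r-r_0,\quad \Delta=(b-L)/3.$$
If the pair is within distance $O(B)$ of $(o,o')$, then $G_2$ walks and $G_1$ rides. A client of $G_0$ pays the average of its two options minus $|x-u|$, and a client of $G_3$ pays that average minus $|x-r|$. The averages add up to $24N(x_2-x_1)$ plus a constant. So $\Phi$ differs by a constant from
$$F=\sum_{G_2}\|p-f\|_1+\sum_{G_1}\|p-t\|_1+24N(z_1-z_2)-\sum_{G_0}|x-u|-\sum_{G_3}|x-r|.$$
In this region the length constraint reads $z_2-z_1=\Delta+O(B^2/L)$. We first minimize $F$ on the whole hyperplane $z_2-z_1=\Delta$. There we have $z_k=z_0+k\Delta$ for $k=0,\dots,3$.

\emph{The minimum on the hyperplane.} Since $|G_2|\ge|G_1|$, a vertical translation to $y_1=0$ does not increase $F$. So assume $y_1=0$ and $y_2=L+3\Delta$. Let $\psi_g(z)$ be the product of the distances from $z$ to the ends of an interval $[ig,(i+1)g]$, $i\in\mathbb Z$, that contains $z$. Comparing slopes shows that, up to additive constants,
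$$\sum_{h\in g\mathbb Z,\ |h|\le B'}|z-h|=\frac{z^2+\psi_g(z)}{g},\qquad
\sum_{h\in\mathbb Z+\frac12,\ |h|<N}|z-h|=z^2-\dist(z,I)^2.$$
The first identity holds for $B'\in g\mathbb Z$ and $|z|\le B'$, and the second for all $z$. The small moves in $G_k$ add to $F$ a constant and a term $E_k(z_k)$, where $0\le E_k\le\tau K$, and $E_k(z)=\tau X_k[i]$ whenever $i\in I$ and $|z-i|\le\frac14$.

Let $R'=\max\{|z_1|,|z_2|,3|\Delta|\}$. Suppose that $R'>B/2$. By the first identity and convexity, the first two sums of $F$ together exceed their value at $(o,o')$ by $\Omega(BR')$. The other terms change by $O(NR')$, so such a point is not a minimizer. For $R'\le B/2$ the identities apply, and their polynomial parts combine to
$$12(z_2+N)^2+12(z_1-N)^2+48\Delta^2+24N(z_1-z_2)-12z_0^2-12z_3^2=24N^2.$$
Hence, for a constant $C$,
\begin{align*}
F=C&+12\bigl(\psi_{1/2}(z_1)+\psi_{1/2}(z_2)+\dist(z_0,I)^2+\dist(z_3,I)^2\bigr)\\
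&+48\,\psi_1(\Delta)+\sum_{k=0}^3E_k(z_k).
\end{align*}
If $z_0,\dots,z_3$ is a progression in $I$, then $F-C$ is $\tau$ times its weight, and is at most $0.004$. Conversely, if $F-C\le0.004$, then $z_0$ and $z_3$ are within $0.02$ of $I$, and $\Delta$ is within $0.001$ of an integer. The $z_k$ are then within $\frac14$ of a progression in $I$, and $F-C$ is at least $\tau$ times its weight. The minimum of $F$ is therefore $C+\tau X^*$, and it is attained within distance $O(B)$ of $(o,o')$.

\emph{Recovering $X^*$.} The function $F$ is $O(B)$-Lipschitz. Within distance $O(B)$ of $(o,o')$, moving $t$ horizontally by $O(B^2/L)$ takes us from the hyperplane to the length constraint, and vice versa. Thus
$$\OPT=\Phi(o,o')+\tau\Bigl(X^*-\sum_{k=0}^3X_k[0]\Bigr)\pm O(B^3/L),$$
and the error is below $\tau/8$ by the choice of $L$. Finally, round the coordinates and $\ell$ to multiples of $1/(C'KN)$, for a large integer constant $C'$. This changes $\OPT$ and $\Phi(o,o')$ by less than $\tau/8$ each, so the integer $X^*$ is still determined. Scaling by $C'KN$ makes the data integral.
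\end{proof}

\section{Concluding remarks}\label{sec:concl}

Theorem~\ref{thm:hard} identifies an obstacle to lowering the exponent in Theorem~\ref{thm:main}, but does not prove that exponent optimal. The progression problem contains the decision version of $(\min,+)$-convolution~\cite{CMWW}, and it is a weighted form of detecting four-term progressions in a subset of $\{0,\dots,N\}$. Both of those problems were conjectured to need essentially quadratic time, and both conjectures were refuted in 2026~\cite{AV,ALPPW}. We are not aware of a truly subquadratic algorithm for the weighted four-term problem. It would be interesting to know whether the new methods extend to it, and from there to the FHL-problem.

Two further questions concern the exact algorithm. It needs comparable weights in order to convert weights into ranks, and we do not know whether $O(n^2)$ time suffices for arbitrary weights. It also uses quadratic space, which one would like to reduce without losing time.

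\end{document}
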